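\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{teor}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}

\newcommand{\tp}{^{\top}}
\newcommand{\pinv}{^{+}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\IA}{\mathscr{I}_A}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Families of solutions of homogeneous algebraic Riccati equations:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time homogeneous algebraic Riccati equation for a
reachable system with invertible state matrix and positive definite input
weight. Alpago and Ferrante showed that each symmetric solution of an
associated Stein equation generates, by a pseudo-inverse formula, a family of
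Riccati solutions indexed by the invariant subspaces of the state matrix. We
give a self-contained proof that consists of one dimension count and one matrix
identity. When the Stein equation is solvable, we also show that the families
contain all symmetric solutions exactly when every eigenvalue of the state
matrix whose reciprocal is also an eigenvalue is semisimple.
\end{abstract}

\section{Introduction}

The description of the solutions of an algebraic Riccati equation by means of
invariant subspaces goes back to Willems \cite{Willems}, Coppel \cite{Coppel}
and Shayman \cite{Shayman}; for discrete time, see Wimmer \cite{Wimmer}. After
a reference solution has been subtracted, one is left with a Homogeneous
Algebraic Riccati Equation (HARE). The classical theory treats the case in
which its state matrix is \emph{unmixed}, that is, has no eigenvalues
$\lambda,\mu$ with $\lambda\mu=1$. More recently, Dilip, Pillai and Jungers
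\cite{DPJ} showed how to extract low-rank solutions of a HARE from a full-rank
one. Ferrante and Picci \cite[Theorem 3.1]{FP} obtained a pseudo-inverse
formula, with no unmixing assumption, in their study of all-pass functions.
Alpago and Ferrante \cite[Theorem 2.2]{AF} established that formula for the
HARE
\begin{equation}\label{ric}
Q=A\tp QA-A\tp QB(R+B\tp QB)^{-1}B\tp QA,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $R\in\R^{m\times m}$, under
the following hypothesis.

\smallskip
\noindent\textbf{(H)} \emph{$A$ is invertible, $R=R\tp>0$, and $(A,B)$ is
reachable.}
\smallskip

The purpose of this note is to prove the theorem of Alpago and Ferrante
(Theorem \ref{main} below) more simply, under the same hypothesis. The two
proofs known to us, those of \cite{AF} and \cite{FP}, follow a common plan. They
bring $A$ to block triangular form and extract a reduced Stein equation for a
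reduced reachable pair. They invert its solution by appealing to
\cite[Lemma 3.1]{FN}, which is proved with a resolvent at a point of the unit
circle. They then pass to a reduced Riccati equation, through the
Sherman--Morrison--Woodbury formula in \cite{AF} and through all-pass
realization theory in \cite{FP}. Finally they pad with zeros, return to the
original basis and identify the result with a pseudo-inverse.

Our proof uses no change of basis, no reduced system, no inversion formula and
no result beyond basic linear algebra. A dimension count shows that the
proposed matrix $Q$ inverts the Stein solution on a subspace. Multiplying the
Stein equation by $A^{-\top}QA^{-1}$ on the left and by $Q$ on the right then
leads directly to \eqref{ric}.

The ingredients have classical sources. Comparing dimensions of semidefinite
subspaces and summing a Stein equation to a Gramian are standard devices of
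inertia theory; for that theory see \cite{OS,Chen,WZ}. Our identity
\eqref{key} is a version, on a subspace, of the familiar rule
$N^{-1}(N-M)M^{-1}=M^{-1}-N^{-1}$. The quadratic equation that it produces is
related to the observation in \cite{DPJ} that a discrete-time Riccati equation
can be read as a non-symmetric continuous-time one. What we contribute is the
direct argument obtained by combining them.

The same identity helps to decide whether the families contain every solution.
This question was raised in \cite[Remark 3.1]{FP}. In \cite{AF} one finds a
counterexample, as well as a positive answer when the Stein equation is solvable
and $A$ has at most one reciprocal pair of eigenvalues, both simple. Under (H)
and the same solvability assumption, Theorem \ref{cover} gives a necessary and
sufficient condition, which includes that result.

\textbf{Notation.} We write $M\tp$, $M\pinv$, $\ker M$, $\im M$ and $\sigma(M)$
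for the transpose, Moore--Penrose pseudo-inverse, kernel, image and complex
spectrum of $M$. If $M$ is real symmetric, then $M\pinv$ is symmetric, vanishes
on $\ker M$ and inverts $M$ on $\im M$. The set of $A$-invariant subspaces of
$\R^n$ is $\IA$, and $\Pi_\sS$ is the orthogonal projector onto $\sS$.

\section{Solutions of the homogeneous equation}

The Stein equation associated with \eqref{ric} is
\begin{equation}\label{stein}
APA\tp-P=G,\qquad G:=BR^{-1}B\tp .
\end{equation}
Throughout, solutions of \eqref{ric} and \eqref{stein} are real and symmetric.
For $Q$ to solve \eqref{ric}, the matrix $R_Q:=R+B\tp QB$ must in particular be
invertible. With a solution $P$ of \eqref{stein} and a subspace $\sS\in\IA$ we
associate
\begin{equation}\label{formula}
Q=[(I-\Pi_\sS)P(I-\Pi_\sS)]\pinv .
\end{equation}
We abbreviate $\sV:=\sS^\perp$ and $E:=I-\Pi_\sS=\Pi_\sV$. The subspace $\sV$ is
$A\tp$-invariant, so that $A\tp\sV=\sV$ when $A$ is invertible.

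We begin with the dimension count.

\begin{lemm}\label{count}
Assume (H), and let $P$ solve \eqref{stein} and $\sS\in\IA$. Then the matrix $Q$
in \eqref{formula} has kernel $\sS$ and image $\sV$, and
\begin{equation}\label{inv}
QPv=v\qquad\text{for all }v\in\sV .
\end{equation}
\end{lemm}

\begin{IEEEproof}
Put $p(x):=x\tp Px$. By \eqref{stein}, $p(A\tp x)-p(x)=x\tp Gx$. Summing $n$ such
relations gives, for nonzero $x\in\sV$,
\begin{equation}\label{gram}
p\big((A\tp)^nx\big)-p(x)=\sum_{k=0}^{n-1}x\tp A^kG(A\tp)^kx>0,
\end{equation}
because $R>0$ and $(A,B)$ is reachable. Among the subspaces of $\sV$ on which
$p\ge0$, let $\sL$ have the largest dimension. Then
$\sL':=(A\tp)^n\sL\subseteq\sV$ has the same dimension, and $p$ is positive
definite on $\sL'$ by \eqref{gram}.

Suppose that $EPv=0$ for a nonzero $v\in\sV$. Then $p(v)=0$, so $v\notin\sL'$.
Also $p(x+tv)=p(x)\ge0$ for $x\in\sL'$ and $t\in\R$. Thus $p\ge0$ on
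$\sL'\oplus\R v$, which contradicts the choice of $\sL$.

Hence the symmetric matrix $EPE$ has kernel $\sS$ and image $\sV$, and so does
its pseudo-inverse $Q$. For $v\in\sV$ we get $QPv=Q(EPE)v=v$.
\end{IEEEproof}

The main result now follows by multiplication.

\begin{teor}[Alpago and Ferrante]\label{main}
Assume (H). For every solution $P$ of \eqref{stein} and every $\sS\in\IA$, the
matrix $Q$ in \eqref{formula} solves \eqref{ric} and has kernel $\sS$. Each $P$
therefore generates a family of solutions of \eqref{ric} in one-to-one
correspondence with $\IA$.
\end{teor}

\begin{IEEEproof}
Lemma \ref{count} gives the kernel. Set $Y:=A^{-\top}QA^{-1}$. The columns of
$A\tp Q$ and of $Y$ lie in $\sV$, so \eqref{inv} yields $QPA\tp Q=A\tp Q$ and
$QPY=Y$. The transpose of the latter is $YPQ=Y$. Therefore
\begin{equation}\label{key}
\begin{split}
Y(APA\tp-P)Q&=A^{-\top}QPA\tp Q-YPQ\\
&=Q-Y .
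\end{split}
\end{equation}
By \eqref{stein} this says $YGQ=Q-Y$, whence
\begin{equation}\label{gain}
YBR^{-1}R_Q=(Y+YGQ)B=QB .
\end{equation}
If $R_Qu=0$, then $QBu=0$ by \eqref{gain}, so $Ru=0$ and $u=0$. Thus $R_Q$ is
invertible, and \eqref{gain} gives
\[
QBR_Q^{-1}B\tp Q=YGQ=Q-Y .
\]
Multiplying by $A\tp$ on the left and by $A$ on the right, we obtain
\eqref{ric}.
\end{IEEEproof}

\begin{rem}
The choice $\sS=\{0\}$ shows that, under (H), every solution $P$ of
\eqref{stein} is invertible. The only invertible member of its family is
$P^{-1}$, so different solutions $P$ generate different families. Since the
solutions of \eqref{stein} form an affine space, there are infinitely many
families as soon as there are two.
\end{rem}

\begin{rem}\label{local}
Say that a symmetric matrix $P$ \emph{solves \eqref{stein} on $\sV$} if
$u\tp(APA\tp-P-G)v=0$ for all $u,v\in\sV$. In Lemma \ref{count} we evaluated
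\eqref{stein} only at vectors of $\sV$. In Theorem \ref{main} we used it only
between the symmetric matrices $Y$ and $Q$, whose image is $\sV$. So, under (H),
the matrix \eqref{formula} is a solution of \eqref{ric} with kernel $\sS$
whenever $\sS\in\IA$ and $P$ solves \eqref{stein} on $\sS^\perp$.
\end{rem}

The rest of the note concerns the separate question of whether the families
contain all solutions. We first prove a converse of Remark \ref{local}.

\begin{lemm}\label{converse}
Assume (H), and let $Q$ solve \eqref{ric}. Then $\ker Q\in\IA$, and $Q\pinv$
solves \eqref{stein} on $\sV:=\im Q$.
\end{lemm}

\begin{IEEEproof}
With $Y:=A^{-\top}QA^{-1}$, equation \eqref{ric} reads
$Y=Q-QBR_Q^{-1}B\tp Q$. Hence $A^{-\top}\sV=\im Y\subseteq\sV$, with equality by
dimension. It follows that $A\tp\sV=\sV$ and $\ker Q=\sV^\perp\in\IA$. Moreover
$YB=QBR_Q^{-1}R$, so that $YGQ=Q-Y$.

The matrix $P:=Q\pinv$ satisfies \eqref{inv}. It therefore satisfies
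\eqref{key}, whose derivation did not involve \eqref{stein}. Subtracting, we
find $Y(APA\tp-P-G)Q=0$. This is the claim, since $\im Y=\im Q=\sV$.
\end{IEEEproof}

Let
\[
\Lambda:=\{\lambda\in\sigma(A):\ \lambda^{-1}\in\sigma(A)\}.
\]
If (H) holds and \eqref{stein} has a solution $P_0$, then $A$ has no eigenvalue
of modulus one. Indeed, \eqref{gram} with $\sV=\R^n$ gives
$A^nP_0(A\tp)^n-P_0>0$, so that $(|\lambda|^{2n}-1)\,\bar x\tp P_0x>0$ whenever
$A\tp x=\lambda x$ with $x\neq0$. Thus $\Lambda$ consists of pairs of distinct
reciprocal eigenvalues. Recall that an eigenvalue is \emph{semisimple} if its
algebraic and geometric multiplicities agree. Simple eigenvalues have this
property, so the next theorem contains \cite[Theorem 2.3]{AF}. Its necessity
part generalizes the example in \cite[Remark 2]{AF}.

\begin{teor}\label{cover}
Assume (H), and suppose that \eqref{stein} has a solution $P_0$. The following
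are equivalent:
\begin{itemize}
\item[(a)] every $\lambda\in\Lambda$ is a semisimple eigenvalue of $A$;
\item[(b)] every solution of \eqref{ric} has the form \eqref{formula} for some
solution $P$ of \eqref{stein} and some $\sS\in\IA$.
\end{itemize}
\end{teor}

\begin{IEEEproof}
Write $T:=A\tp$.

(a)$\Rightarrow$(b). Let $Q$ solve \eqref{ric}. Put $\sS:=\ker Q$,
$D:=Q\pinv-P_0$ and $d(u,v):=u\tp Dv$. By Lemma \ref{converse}, $\sS\in\IA$ and
\begin{equation}\label{form}
d(Tu,Tv)=d(u,v),\qquad u,v\in\sV=\sS^\perp .
\end{equation}
It suffices to find a symmetric $\Delta$ with
\begin{equation}\label{delta}
A\Delta A\tp=\Delta,\qquad E\Delta E=EDE,
\end{equation}
for then $P:=P_0+\Delta$ solves \eqref{stein} and $EPE=Q\pinv$.

Let $\R^n=\sU_1\oplus\sU_2$ be the spectral decomposition of $T$ corresponding
to $\Lambda$ and $\sigma(A)\setminus\Lambda$; both sets are closed under
conjugation. As $\sV$ is $T$-invariant, $\sV=\sV_1\oplus\sV_2$ with
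$\sV_i:=\sV\cap\sU_i$. If $\chi$ is the characteristic polynomial of $T$, then
\eqref{form} and the Cayley--Hamilton theorem give
\[
d\big(u,\chi(T^{-1})v\big)=d\big(\chi(T)u,v\big)=0,\qquad u,v\in\sV .
\]
Now $\chi(T^{-1})$ maps $\sV_2$ onto itself, because $\chi(\mu^{-1})\ne0$ for
$\mu\in\sigma(A)\setminus\Lambda$. Hence $d(\sV,\sV_2)=0$.

By (a), the restriction of $T$ to $\sU_1$ has a square-free minimal polynomial,
so $\sV_1$ has a $T$-invariant complement $\sC$ in $\sU_1$. The projector $J$
onto $\sV_1$ along $\sC\oplus\sU_2$ commutes with $T$. Take $\Delta:=J\tp DJ$.
The first equality in \eqref{delta} follows from $JT=TJ$, $\im J\subseteq\sV$
and \eqref{form}. The second follows from $d(\sV,\sV_2)=0$, since
$v-Jv\in\sV_2$ for $v\in\sV$.

(b)$\Rightarrow$(a). Suppose that $\lambda\in\Lambda$ is not semisimple. Choose
nonzero $x,w,y\in\mathbb{C}^n$, real if $\lambda$ is real, with
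\[
Tx=\lambda x,\qquad Tw=\lambda w+x,\qquad Ty=\lambda^{-1}y .
\]
Let $\sV$ be the $T$-invariant subspace spanned by the real and imaginary parts
of $x$ and $y$, and let $E:=\Pi_\sV$. The complexification of $\sV$ has the
basis $x,y$ if $\lambda$ is real, and the basis $x,y,\bar x,\bar y$ otherwise:
these vectors belong to distinct eigenvalues because $|\lambda|\ne1$.

Define a symmetric bilinear form $d$ on this space by
$d(x,y)=d(\bar x,\bar y)=1$, with value zero on all other unordered pairs of
basis vectors. It satisfies \eqref{form} and commutes with conjugation. So on
$\sV$ it equals $u\tp Dv$ for some real symmetric $D$, and $P_0+D$ solves
\eqref{stein} on $\sV$. By Remark \ref{local}, $Q:=[E(P_0+D)E]\pinv$ is a
solution of \eqref{ric} with kernel $\sV^\perp$.

If $Q$ had the form described in (b), Lemma \ref{count} would force
$\sS=\sV^\perp$, and $\Delta:=P-P_0$ would satisfy \eqref{delta}. The second
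equality there gives $x\tp\Delta y=1$, while the first gives
\[
w\tp\Delta y=(Tw)\tp\Delta\,Ty=w\tp\Delta y+\lambda^{-1}x\tp\Delta y .
\]
Hence $x\tp\Delta y=0$, a contradiction.
\end{IEEEproof}

\end{document}
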